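# Sharp Contraction Constants for Solvability and Levitin-Polyak Well-Posedness of Vector Quasivariational Inequalities with Functional Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vector quasivariational inequalities whose constraint map is a Hausdorff contraction with closed bounded values, defined on a whole Banach space. For a constant operator, we determine exactly the threshold for the contraction constant below which every feasible problem is solvable. For compact values, the same threshold characterizes Levitin-Polyak well-posedness. The sufficient condition for solvability extends to arbitrary operators. For a constant operator and no functional constraint, convex values raise the threshold to 1 in finite dimension, but leave it unchanged in every infinite dimensional Hilbert space.

## 1. Introduction

Quasivariational inequalities describe equilibria, such as those of generalized Nash games, in which the available alternatives depend on the current state. When alternatives are compared by several criteria, one obtains the quasivariational form of the vector variational inequality of Giannessi [1]. Zhang, Jiang, and Huang [2] added a functional constraint to this model and studied four types of Levitin-Polyak (LP in short) well-posedness. We consider their problem, with the whole space as the underlying set.

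Let $X$ be a real Banach space and $Y$ a locally convex space. Let $C\ne Y$ be a closed convex cone in $Y$, and fix $e\in\operatorname{int}C$. Let $g$ be a continuous map from $X$ to a metric space, let $K$ be a closed subset of that space, and suppose that $X_0=g^{-1}(K)$ is nonempty. Given $F:X\to L(X,Y)$ and $S:X\to2^X$, the problem is:

$$\text{Find } \bar x\in X_0 \text{ with } \bar x\in S(\bar x)\text{ and }\langle F(\bar x),y-\bar x\rangle\notin-\operatorname{int}C\quad\forall y\in S(\bar x).\tag{VQVI}$$

Put $X_2=\{x:x\in S(x)\}$. We call (VQVI) *feasible* if $X_0\cap X_2\neq\emptyset$.

The characterizations in [2] presuppose that solutions exist. Existence is already a real issue for the operator of [2, Example 3.10], where $F(x)$ is the identity for all $x$. A solution is then a fixed point of $S$ in $X_0$ that is weakly efficient in its own image. By Nadler's theorem [3], every set-valued contraction has fixed points. This suggests our question: *how small must the contraction constant be to guarantee that one of them solves* (VQVI)?

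The classical existence theory uses convex values and compactness [4], or condensing maps and related assumptions (see, e.g., [5] for vector problems). Hausdorff contractions with convex values were used in [6], together with a compactness assumption. For strongly monotone scalar problems, compactness can be avoided if the *projection* onto $S(x)$ depends on $x$ with a small Lipschitz constant [7, 8]. This does not follow from a bound in the Hausdorff metric. Other existence results in complete metric spaces come from Suzuki-type fixed point theorems [9] and Ekeland's principle [10]. For constant $S$, efficient points of nonconvex closed sets are provided by the Bishop-Phelps method [11]. We know of no earlier determination of the admissible Hausdorff contraction constants for a vector problem.

In this paper, we will answer the question for every constant operator, ordering cone, and functional constraint. For instance, let $X=Y$ be a Hilbert space of dimension at least 2, let $F(x)$ be the identity, let $X_0=X$, and let $C$ be a circular cone of half-angle $\theta<\pi/2$. Then the threshold is $\cos\theta$.

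The paper is organized as follows. Section 2 introduces two geometric conditions. In Section 3, we show that they imply solvability for arbitrary $F$, without compactness or convexity, and that they are necessary for constant $F$. Section 4 treats constant $F$ and convex-valued $S$. One of the conditions becomes superfluous when the values are also compact. Without compactness, both remain necessary in every infinite dimensional Hilbert space.

## 2. Definitions and Preliminaries

We write $d_A(x)$ for the distance from $x$ to $A$, and $\mathcal H$ for the Hausdorff distance.

*Definition 2.1.* Let $0\le k<1$. The map $S$ is a *$k$-contraction* if its values are nonempty, closed, and bounded, and $\mathcal H(S(x),S(x'))\le k\|x-x'\|$ for all $x,x'\in X$.

Such a map has a closed graph. Nadler's iteration [3] shows that $X_2\ne\emptyset$ and
$$d_{X_2}(x)\le \frac{d_{S(x)}(x)}{1-k}\qquad\forall x\in X.\tag{2.1}$$

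*Definition 2.2* (see [2]). A sequence $\{x_n\}\subseteq X_2$ is a *type I LP approximating solution sequence* if, for some $0\le\epsilon_n\to0$, we have $d_{X_0}(x_n)\le\epsilon_n$ and
$$\langle F(x_n),y-x_n\rangle+\epsilon_ne\notin-\operatorname{int}C\qquad\forall y\in S(x_n).\tag{2.2}$$
For *generalized type I*, replace $d_{X_0}(x_n)$ by $d_K(g(x_n))$. We call (VQVI) *LP well posed* if it is solvable and every sequence of either kind has a subsequence converging to a solution.

The two type II notions of [2] also ask for $y_n\in S(x_n)$ with $\langle F(x_n),y_n-x_n\rangle-\epsilon_ne\in-C$. Since $y_n=x_n$ always qualifies, Definition 2.2 means well-posedness in all four senses of [2].

The set of directions in which $F$ can detect an improvement is
$$D=\{v\in X:\langle F(x),v\rangle\in\operatorname{int}C\text{ for some }x\in X\}.$$
It is open, is stable under multiplication by positive scalars, and does not contain $0$. It is convex if $F$ is constant. If $D=\emptyset$, every point of $X_0\cap X_2$ is a solution, so we assume throughout that $D\neq\emptyset$. For $0<k<1$, define the open cone
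$$D_k=\{w\in X:d_D(w)<k\|w\|\}.$$
Our two conditions are
$$X_0-D_k\subseteq X_0,\tag{$A_k$}$$
$$0\notin\operatorname{conv}D_k.\tag{$B_k$}$$

**Lemma 2.3.** (i) *$(B_k)$ holds if and only if some $\lambda\in X^*$ with $\|\lambda\|=1$ is nonnegative on $D_k$.*

(ii) *If $X_0\ne X$, then $(A_k)$ implies $(B_k)$.*

(iii) *If $X$ is a Hilbert space, then $(B_k)$ holds if and only if*
$$k\le\operatorname{dist}\big(0,\operatorname{conv}\{c\in D:\|c\|=1\}\big).\tag{2.3}$$

*Proof.* Since $\operatorname{conv}D_k$ is an open convex cone, (i) follows by separation. If this cone contains $0$, it equals $X$, so every vector is a finite sum of elements of $D_k$. Then $(A_k)$ forces $X_0=X$, which proves (ii).

In a Hilbert space, $D_k$ consists of the nonzero vectors that make an angle smaller than $\arcsin k$ with some $c\in D$. Hence a unit vector $\lambda$ is nonnegative on $D_k$ exactly when its angle with each $c\in D$ is at most $\pi/2-\arcsin k$, that is, when
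$$\langle\lambda,c\rangle\ge k\|c\|\qquad\forall c\in D.\tag{2.4}$$
By separation, such a $\lambda$ exists if and only if (2.3) holds. □

Suppose that $F\equiv T$ is constant. As in [2], let $\xi(y)=\min\{t:y-te\in-C\}$ and consider the Auslender gap function
$$f(x)=\sup_{y\in S(x)}-\xi(T(y-x)).\tag{2.5}$$
It is nonnegative on $X_2$, and (2.2) is equivalent to $f(x_n)\le\epsilon_n$. The function $\xi\circ T$ is continuous and sublinear, hence Lipschitz. The right side of (2.5) is therefore a Lipschitz function of the pair $(x,S(x))$. In particular, $f$ is Lipschitz when $S$ is a contraction.

**Lemma 2.4.** *Let $S$ be a compact-valued $k$-contraction. There is a nonempty compact convex set $A$ with $S(A)\subseteq A$ and $X_2\subseteq A$. If $F$ is constant, then* (VQVI) *is LP well posed as soon as it has an approximating solution sequence of either kind, and in particular as soon as it is solvable.*

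*Proof.* The map $A\mapsto\overline{\operatorname{conv}}\,S(A)$ is a $k$-contraction of the complete metric space of nonempty compact convex subsets of $X$. Let $A$ be its fixed point. For $x\in X_2$ and $a\in A$, we have $d_A(x)\le\mathcal H(S(x),S(a))\le k\|x-a\|$. Thus $d_A(x)\le kd_A(x)$, and $x\in A$.

It follows that $X_2$ is compact, so every approximating solution sequence has a cluster point in $X_2$. By continuity of $g$ and $f$, this point is a solution. □

## 3. Criteria and Characterizations for Solvability and LP Well-Posedness of (VQVI)

Consider the closed set
$$\Omega=\{(x,y):x\in X_0,\ y\in S(x),\ x-y\in\overline D\}.$$
The next lemma modifies Nadler's iteration so that the difference $x-y$ keeps its direction.

**Lemma 3.1.** *Let $(A_k)$ and $(B_k)$ hold, let $\lambda$ be as in Lemma 2.3(i), and let $S$ be an $l$-contraction with $l<k$. There is $\mu>0$ such that, for each $(x,y)\in\Omega$, some $(x',y')\in\Omega$ satisfies*
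$$\|x'-x\|+\|y'-y\|\le\|x-y\|,\qquad \lambda(x')\le\lambda(x)-\mu\|x-y\|.$$

*Proof.* Fix $l<l'<\gamma<k$, and put $q=l'/\gamma$ and $\delta=(1-q)/2$. The cone $P=\{w:d_D(w)\le\gamma\|w\|\}$ lies in $D_k\cup\{0\}$. Hence $X_0-P\subseteq X_0$ and $\lambda\ge0$ on $P$.

Let $d=x-y$. We may assume $d\ne0$. If $\|r\|\le\gamma\|d\|/2$, then $d-r\in P$. Therefore
$$\lambda(d)\ge\gamma\|d\|/2.\tag{3.1}$$

Start with $x_0=x$, $y_0=y$, $s_0=\delta$, and $u_0=\delta d$. For $n\ge1$, put $x_n=x_{n-1}-u_{n-1}$. Choose $y_n\in S(x_n)$ so that $r_n=y_{n-1}-y_n$ satisfies $\|r_n\|\le l'\|u_{n-1}\|$. By the intermediate value theorem, there is $s_n\ge0$ such that
$$u_n=r_n+s_nd\quad\text{satisfies}\quad\|u_n\|=\|r_n\|/\gamma.$$
Since $s_nd\in\overline D$, every $u_n$ belongs to $P$. Thus every $x_n$ belongs to $X_0$.

We have $\|u_n\|\le q^n\delta\|d\|$. So each of $\sum\|u_n\|$ and $\sum\|r_n\|$ is at most $\|d\|/2$, and consequently $\sum s_n\le1$. Moreover,
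$$x_{n+1}-y_n=\Big(1-\sum_{j=0}^ns_j\Big)d\in\overline D.$$
Hence $(x_n,y_n)$ converges to some $(x',y')\in\Omega$ with $\|x'-x\|+\|y'-y\|\le\|d\|$. Finally,
$$\lambda(x')=\lambda(x)-\sum_{n\ge0}\lambda(u_n)\le\lambda(x)-\delta\lambda(d).$$
By (3.1), we can take $\mu=\delta\gamma/2$. □

**Theorem 3.2.** *Let $F$ be arbitrary, and let $(A_k)$ and $(B_k)$ hold. If $S$ is an $l$-contraction with $l<k$ and* (VQVI) *is feasible, then there is $\bar x\in X_0$ with*
$$S(\bar x)\cap(\bar x-\overline D)=\{\bar x\}.$$
*In particular, $\bar x$ solves* (VQVI).

*Proof.* Feasibility gives $\Omega\ne\emptyset$. Let $\rho=\sup\{\|y\|:y\in S(0)\}$. For $(x,y)\in\Omega$, we have $d_D(x)\le\|y\|\le\rho+l\|x\|$. So either $\|x\|\le\rho/(k-l)$, or $x\in D_k$ and $\lambda(x)\ge0$. Thus $(x,y)\mapsto\lambda(x)$ is bounded below on the complete metric space $\Omega$.

Ekeland's principle [12] gives $(\bar x,\bar y)\in\Omega$ such that
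$$\lambda(x)\ge\lambda(\bar x)-\tfrac{\mu}{3}\big(\|x-\bar x\|+\|y-\bar y\|\big)\qquad\forall(x,y)\in\Omega.$$
Let $v\in S(\bar x)\cap(\bar x-\overline D)$. Applying Lemma 3.1 to $(\bar x,v)$ and using this inequality, we get
$$\mu\|\bar x-v\|\le\tfrac\mu3\big(\|\bar x-v\|+\|v-\bar y\|\big).$$
The choice $v=\bar y$ shows that $\bar y=\bar x$. The same inequality then forces $v=\bar x$ for every $v$. □

For constant operators, these conditions cannot be weakened.

**Theorem 3.3.** *Let $F$ be constant and $0<k<1$. With $F,C,g,K$ fixed, the following statements are equivalent.*

(i) *$(A_k)$ and $(B_k)$ hold.*

(ii) *Every feasible* (VQVI) *in which $S$ is an $l$-contraction with $l<k$ is solvable.*

(iii) *Every feasible* (VQVI) *in which $S$ is a $k$-contraction has a type I LP approximating solution sequence.*

(iv) *Every feasible* (VQVI) *in which $S$ is a compact-valued $k$-contraction is LP well posed.*

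*Proof.* Theorem 3.2 gives (i)⇒(ii), and Lemma 2.4 gives (iii)⇒(iv).

(ii)⇒(iii). Let $a\in X_0\cap X_2$ and $0<t<1$. The map $S_t=(1-t)a+tS$ is a $tk$-contraction with $a\in S_t(a)$. Let $x_t$ solve the problem for $S_t$. Since
$$\|x_t-a\|\le\operatorname{diam}S(a)+k\|x_t-a\|,$$
the points $x_t$ and the sets $S(x_t)$ are uniformly bounded. Hence $\mathcal H(S_t(x_t),S(x_t))\to0$ as $t\to1$. It follows that $d_{S(x_t)}(x_t)\to0$ and $f(x_t)\to0$. By (2.1), there are $x_t'\in X_2$ with $\|x'_t-x_t\|\to0$. Then $d_{X_0}(x_t')\to0$ and $f(x_t')\to0$, as required.

(iv)⇒(i). Given $a\in X$ and $w\in D_k$, choose $c\in D$ with $\|w-c\|<k\|w\|$, and define
$$R(x)=a-w+\frac{\|x-a+w\|}{\|w\|}(w-c).\tag{3.2}$$
This map has Lipschitz constant smaller than $k$. Its only fixed point is $a-w$, and $R(a)=a-c$.

Suppose that $(A_k)$ fails. Take $a\in X_0$ and $w\in D_k$ with $a-w\notin X_0$, and put
$$S(x)=\{R(x)+tc:0\le t\le1\}.\tag{3.3}$$
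The problem is feasible, since $a\in S(a)$. A fixed point $x=R(x)+tc$ with $t>0$ violates the inequality in (VQVI) at $y=R(x)$. If $t=0$, then $x=a-w\notin X_0$. So there is no solution.

Suppose that $(B_k)$ fails. There are $w_1,\dots,w_n\in D_k$ with sum zero. Take $a_1\in X_0$ and put $a_{i+1}=a_i-w_i$, so that $a_{n+1}=a_1$. Let $R_i$ be the map (3.2) for $(a_i,w_i)$, and put $S(x)=\{R_1(x),\dots,R_n(x)\}$. Then $X_2=\{a_1,\dots,a_n\}$, and $R_i(a_i)\in a_i-D$ for each $i$. Again the problem is feasible and has no solution. □

*Example 3.4.* Let $X=Y=R^m$ with $m\ge2$, let $C=R^m_+$, and let $F(x)$ be the identity.

(i) Suppose that $X_0=X$ and that $X$ carries the $\ell_p$ norm, $1\le p<\infty$. Then the statements of Theorem 3.3 hold exactly when
$$k\le\big(1+(m-1)^{p-1}\big)^{-1/p}.$$
Indeed, $d_D(w)=\|w^-\|_p$, where $w^\pm$ are the positive and negative parts of $w$. Averaging over permutations, we may take $\lambda$ in Lemma 2.3(i) proportional to $\sum w_i$. The threshold is therefore the infimum of $\|w^-\|_p/\|w\|_p$ over nonzero $w$ with $\sum w_i\le0$. If $w^+\ne0$, then $w^-$ has at most $m-1$ nonzero entries, so
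$$\|w^+\|_p\le\|w^-\|_1\le(m-1)^{1-1/p}\|w^-\|_p.$$
Equality holds for $w=(m-1,-1,\dots,-1)$. In particular, for the operator and cone of [2, Example 3.10] on the Euclidean plane, with no functional constraint, the threshold is $1/\sqrt2$.

(ii) With the Euclidean norm and a constraint $\sum\lambda_ix_i\le b$, where all $\lambda_i>0$, condition (2.4) gives the threshold $\min_i\lambda_i/\|\lambda\|_2$.

*Remark 3.5.* If $F\equiv T$ and $T$ is not injective, then $\overline D$ contains a line, and $(B_k)$ fails for every $k$. This includes scalar problems with $\dim X\ge2$. In these dimensions, a positive threshold thus requires several criteria.

## 4. Criteria and Characterizations for Convex-Valued Constraint Maps

Throughout this section, $F\equiv T$ is constant. The counterexample (3.3) has convex values, but the one used for $(B_k)$ does not. With compact values, this is unavoidable.

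**Proposition 4.1.** *Every feasible* (VQVI) *in which $S$ is a $k$-contraction with compact convex values is LP well posed if and only if $(A_k)$ holds.*

*Proof.* Necessity follows from (3.3). If $X_0\ne X$, sufficiency follows from Lemma 2.3(ii) and Theorem 3.3.

If $X_0=X$, we use the classical argument. Choose $\lambda\in X^*$ positive on the open convex cone $D$, and let $A$ be as in Lemma 2.4. The map $x\mapsto\operatorname{argmin}_{S(x)}\lambda$ is upper semicontinuous on $A$, with nonempty compact convex values in $A$. It has a fixed point by the Kakutani-Fan theorem [13]. This point is a solution, and Lemma 2.4 applies. □

We now show that $(B_k)$ is again necessary for noncompact convex values in an infinite dimensional Hilbert space. The idea is to build a Lipschitz switch between finitely many improving directions. Whenever the switch is in an intermediate position, a steep improvement will be available in auxiliary variables.

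The construction starts from the closed bounded convex set and the quadratic form
$$\Delta=\Big\{z\in\ell_2:z_i\ge0,\ \sum_{i\ge1}z_i\le1\Big\},\qquad Q(z)=\frac12\sum_iz_i^2+\sum_iz_iz_{i+1}.$$
Note that $\operatorname{diam}\Delta\le\sqrt2$ and $|Q(v)|\le\frac32\|v\|^2$ for $v\in\ell_2$. Moving mass along infinitely many coordinates to avoid a fixed point goes back to Kakutani [14]; see also Lin and Sternfeld [15]. The form $Q$ is of Motzkin-Straus type [16]. It rewards concentration on two neighboring coordinates.

**Lemma 4.2.** *There exist a Lipschitz map $a:[0,1]\to\ell_\infty$ with $a_i(\beta)\ge0$ for $i\ge2$, a Lipschitz function $\sigma_0:[0,1]\times\Delta\to[0,1]$, and $c_0>0$ such that, with*
$$G(\beta,z)=\sum_ia_i(\beta)z_i-Q(z),$$
*the following hold.*

(i) *$\sigma_0(0,\cdot)=0$ and $\sigma_0(1,\cdot)=1$.*

(ii) *If $0<\sigma_0(\beta,z)<1$, there is $v$ with $\|v\|\le1$, $z+v\in\Delta$, and $G(\beta,z+sv)\le G(\beta,z)-c_0s$ for all $s\in[0,1]$.*

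*Proof. Step 1: the coefficients.* Let $\epsilon=10^{-5}$. With residues taken in $\{0,\dots,7\}$, put
$$a^0_i=\epsilon\,((-i)\bmod8),\quad a^1_i=\epsilon\,((4-i)\bmod 8),\quad a^2_i=7\epsilon-a^0_i,\quad a^3_i=7\epsilon-a^1_i.$$
Let $a^4=a^5$ be obtained from $a^3$ by changing its first coordinate to $-2$. Define $a^t$ for $t\in[0,5]$ by affine interpolation between consecutive integers, and set $a(\beta)=a^{5\beta}$. For $t\le3$, all coordinates of $a^t$ lie in $[0,7\epsilon]$. For $t\ge2$, we have $a_2^t-a_1^t\ge\epsilon$ and $a^t_1\le7\epsilon$.

For $z\in\Delta$, put
$$r(z)=1-\max_{n\ge1}(z_n+z_{n+1}),$$
and let $n$ denote a maximizing index. The function $r$ is Lipschitz.

For $j\in\{0,4\}$, let $\Delta_j$ be the set of $z\in\Delta$ such that $z_i+z_{i+1}\ge0.95$ for some $i\equiv j-1$, $j$, or $j+1\pmod 8$. The coordinates involved for $j=0$ and for $j=4$ are disjoint, so these two sets are at distance at least $0.4$. Choose a Lipschitz function $\gamma:\Delta\to[0,1]$ equal to $1$ on $\Delta_0$ and to $0$ on $\Delta_4$.

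We have $a_i^0-a^0_{i+1}=\epsilon$ unless $i\equiv0$, and $a_i^1-a^1_{i+1}=\epsilon$ unless $i\equiv4\pmod 8$. Consequently, if $r(z)\le0.05$, then
$$a_i^{\gamma(z)}-a_{i+1}^{\gamma(z)}=\epsilon=a_{i+1}^{2+\gamma(z)}-a_i^{2+\gamma(z)}\qquad(i\ge1,\ |i-n|\le1).\tag{4.1}$$

*Step 2: descent estimates.* Set $z_i=0$ for $i\le0$, and write
$$m_i=z_{i-1}+z_i+z_{i+1},\qquad p_i=a^t_i-m_i,\qquad\bar z=1-\sum_iz_i,$$
$$\Gamma(t,z)=\sup_{y\in\Delta}\sum_{i\ge1}p_i(z_i-y_i).$$
The $p_i$ are the partial derivatives of $G(t/5,\cdot)$ at $z$. Moving the mass at $i$ to $j$, or taking for $y$ the $j$th unit vector, gives
$$\Gamma\ge z_i(p_i-p_j),\tag{4.2}$$
$$\Gamma\ge\sum_iz_i(p_i-p_j)-\bar zp_j.\tag{4.3}$$

We claim that $\Gamma(t,z)\ge\epsilon^2/4$ in each of the following cases:

- (a) $t\le3$ and $0.04\le r(z)\le0.05$;
- (b) $z_1\le0.995$, and either $t\ge4$, or $t\ge2$ and $z_1\ge0.9$;
- (c) $r(z)\le0.05$ and $t=\gamma(z)$;
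- (d) $r(z)\le0.05$, $t=2+\gamma(z)$, and $z_1\le0.995$.

Let $I=\{n-1,n,n+1,n+2\}$. If $r(z)\le0.05$, then $m_n\ge0.95$, while $m_i\le0.05$ for $i\notin I$.

In case (a), choose $j\ge1$ maximizing $m_j$, and put $\omega=1-\sum_{i\in I}z_i$. Then $r(z)=\omega+z_{n-1}+z_{n+2}$. Maximality of $n$ gives $z_{n+1}\ge z_{n-1}$ and $z_n\ge z_{n+2}$. Hence
$$m_j-m_{n-1}\ge m_n-m_{n-1}=z_{n+1}-z_{n-2}\ge z_{n-1}-\omega,$$
and similarly $m_j-m_{n+2}\ge z_{n+2}-\omega$. By (4.3),
$$\begin{aligned}\Gamma+7\epsilon&\ge\sum_iz_i(m_j-m_i)+\bar zm_j\\&\ge0.9\,\omega+z_{n-1}(z_{n-1}-\omega)+z_{n+2}(z_{n+2}-\omega)\\&\ge\omega^2+z_{n-1}^2+z_{n+2}^2\ \ge\ r(z)^2/3.\end{aligned}$$
Since $r(z)^2/3>8\epsilon$, the claim follows.

In case (b), use (4.3) with $j=1$. If $t\ge4$, then $p_1\le-2$ and $p_i\ge-1$ for $i\ge2$, so $\Gamma\ge1-z_1$. If $t\ge2$ and $z_1\ge0.9$, then
$$-p_1\ge0.7,\qquad p_2-p_1\ge\epsilon-z_3,\qquad p_i-p_1\ge0.7\quad(i\ge3).$$
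Since $z_2\le0.1$, we obtain
$$\Gamma\ge\epsilon z_2-z_2z_3+0.7(1-z_1-z_2)\ge\epsilon(1-z_1)\ge\epsilon^2/4.$$

In cases (c) and (d), suppose first that $z_i\ge\epsilon/2$ for some $i\notin I$. Then $p_i-p_n\ge0.8$, and (4.2) proves the claim. We may therefore assume that all indices with $z_i\ge\epsilon/2$ lie in $I$. At least one of $n$ and $n+1$ is such an index.

In case (c), let $i$ be the first such index. Then $|i-n|\le1$, and (4.1) gives
$$p_i-p_{i+1}=\epsilon+z_{i+2}-z_{i-1}\ge\epsilon/2.$$
In case (d), let $i$ be the last such index, so that $n\le i\le n+2$. If $i\ge2$, then (4.1) gives
$$p_i-p_{i-1}=\epsilon+z_{i-2}-z_{i+1}\ge\epsilon/2.$$
In both situations, (4.2) yields $\Gamma\ge\epsilon^2/4$. If $i=1$ in case (d), then $n=1$ and $z_1\ge0.95-\epsilon/2$, so case (b) applies. The claim is proved.

*Step 3: the switch.* Put $\delta=\epsilon^2/100$ and $\chi=\max\{\chi_1,\chi_2,\chi_3\}$, where
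$$\begin{aligned}\chi_1(t,z)&=\min\{0.05-r(z),\ t-\gamma(z),\ 2+\gamma(z)-t\},\\\chi_2(t,z)&=\min\{z_1-0.99,\ t-\gamma(z)\},\\\chi_3(t,z)&=t-4.\end{aligned}$$
Define $\sigma_0(\beta,z)=\min\{1,\max\{0,\chi(5\beta,z)/\delta\}\}$. This function is Lipschitz and satisfies (i).

Suppose that $0<\sigma_0(\beta,z)<1$, and let $t=5\beta$. Then all $\chi_j(t,z)$ are smaller than $\delta$, and one of them is positive.

- If $\chi_3>0$, then $\chi_2<\delta$ forces $z_1<0.99+\delta$. So (b) holds.
- If $\chi_1>0$, then $r(z)<0.05$ and $t<3$, and one of the three entries of $\chi_1$ is smaller than $\delta$. If it is the first, (a) holds. If it is the second, (c) holds after changing $t$ by less than $\delta$. If it is the third, then $\chi_2<\delta$ forces $z_1<0.99+\delta$, and (d) holds after changing $t$ by less than $\delta$.
- If $\chi_2>0\ge\chi_1$, then $r(z)<0.01$ and $t>\gamma(z)$, so $t\ge2+\gamma(z)$. Hence $0.99<z_1<0.99+\delta$, and (b) holds.

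Since $|\Gamma(t,z)-\Gamma(t',z)|\le2\|a^t-a^{t'}\|_\infty\le6|t-t'|$, we have $\Gamma(t,z)>\epsilon^2/8$ in every case. Choose $y\in\Delta$ with $\sum p_i(y_i-z_i)\le-\epsilon^2/8$. For $0\le s\le s_0:=\epsilon^2/48$,
$$G(\beta,z+s(y-z))-G(\beta,z)\le-s\epsilon^2/8+3s^2\le-s\epsilon^2/16.$$
Thus (ii) holds with $v=s_0(y-z)$ and $c_0=s_0\epsilon^2/16$. □

The function $G$ is not convex in $z$, and the slope $c_0$ is small. We overcome both defects by connecting $N$ copies in series at rapidly decreasing scales. The slopes add up like $\sqrt N$, while the defect of convexity stays bounded.

**Lemma 4.3.** *Let $\eta,M>0$. There exist a nonempty closed bounded convex subset $W$ of a separable Hilbert space, a Lipschitz function $\sigma:[0,1]\times W\to[0,1]$, a bounded function $h:[0,1]\times W\times W\to R$, and $\rho>0$ with the following properties.*

(i) *$h(\beta,z,\cdot)$ is convex and lower semicontinuous (l.s.c.), and*
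$$|h(\beta,z,\zeta)-h(\beta',z',\zeta)|\le\eta(|\beta-\beta'|+\|z-z'\|).$$

(ii) *$\sigma(0,\cdot)=0$ and $\sigma(1,\cdot)=1$.*

(iii) *If $0<\sigma(\beta,z)<1$, there is $\zeta\in W$ with $\|\zeta-z\|\le\rho$ and $h(\beta,z,\zeta)\le h(\beta,z,z)-M\rho$.*

*Proof.* Let $L\ge1$ be a Lipschitz constant for $a$ and $\sigma_0$, with the sum metric on $[0,1]\times\Delta$. Choose $N$ such that $\frac{\eta}{10}(c_0\sqrt N-9)\ge M$. Put
$$\theta=\frac1{N(2L)^N},\qquad r_j=\theta^j,\qquad W=\prod_{j=1}^Nr_j\Delta,\qquad\rho=\sqrt N\,r_N,$$
where $W$ lies in the Hilbert sum of $N$ copies of $\ell_2$. For $z=(z^1,\dots,z^N)\in W$, define
$$\beta_1=\beta,\qquad\beta_{j+1}=\sigma_0(\beta_j,z^j/r_j),\qquad\sigma(\beta,z)=\beta_{N+1}.$$
Then $\sigma$ is Lipschitz and satisfies (ii). Put
$$\psi_{\beta,z}(\zeta)=\sum_{j=1}^Nr_jG(\beta_j,\zeta^j/r_j)+9\|\zeta-z\|.\tag{4.4}$$
Let $h(\beta,z,\cdot)$ be the greatest l.s.c. convex minorant of $\frac\eta{10}\psi_{\beta,z}$ on $W$. The function $h$ is bounded because $G$ and $W$ are bounded.

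Let $\Lambda=|\beta-\beta'|+\|z-z'\|$. From $|\beta_{j+1}-\beta'_{j+1}|\le L(|\beta_j-\beta_j'|+\Lambda/r_j)$, induction gives $|\beta_j-\beta'_j|\le(2L/\theta)^{j-1}\Lambda$. Therefore
$$|\psi_{\beta,z}-\psi_{\beta',z'}|\le\theta N(2L)^N\Lambda+9\Lambda=10\Lambda\quad\text{on }W.$$
Passing to the greatest l.s.c. convex minorant does not increase uniform distances. This proves (i).

Next we show that
$$h(\beta,z,z)=\tfrac\eta{10}\psi_{\beta,z}(z).\tag{4.5}$$
Consider
$$\varphi(\zeta)=\sum_{j=1}^N\Big(\sum_ia_i(\beta_j)\zeta^j_i-\frac{Q(z^j)+Q'(z^j)(\zeta^j-z^j)}{r_j}\Big).$$
This function is affine on $W$. It is l.s.c. by Fatou's lemma, since $a_i\ge0$ for $i\ge2$. With $d=\|\zeta-z\|$, we have
$$\psi_{\beta,z}(\zeta)-\varphi(\zeta)=9d-\sum_j\frac{Q(\zeta^j-z^j)}{r_j}.$$
Since $\|\zeta^j-z^j\|\le\min\{d,\sqrt2r_j\}$ and $\theta\le1/2$,
$$\sum_j\frac{|Q(\zeta^j-z^j)|}{r_j}\le\frac32\Big(\sum_{r_j\ge d}\frac{d^2}{r_j}+\sum_{r_j<d}2r_j\Big)\le\frac32(2d+4d)=9d.$$
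Thus $\varphi\le\psi_{\beta,z}$, with equality at $z$. This proves (4.5).

Finally, suppose that $0<\sigma(\beta,z)<1$. If some $\beta_j$ were $0$ or $1$, all later ones would have the same value. Hence Lemma 4.2(ii) applies at every $(\beta_j,z^j/r_j)$ and gives a vector $v^j$. Put $\zeta^j=z^j+r_Nv^j$. Then $\zeta\in W$ and $\|\zeta-z\|\le\rho$. Each term of the sum in (4.4) decreases by at least $c_0r_N$, so
$$\psi_{\beta,z}(\zeta)\le\psi_{\beta,z}(z)-(c_0\sqrt N-9)\rho.$$
Together with (4.5), this gives (iii). □

**Theorem 4.4.** *Let $X$ be an infinite dimensional Hilbert space, let $F$ be constant, and let $0<k<1$. If $(B_k)$ fails, there is a convex-valued $l$-contraction $S$ with $l<k$ such that*
$$\inf_{x\in X_2}f(x)>0.$$
*Consequently, statements* (ii) *and* (iii) *of Theorem 3.3 remain equivalent to* (i) *when they are restricted to convex-valued maps.*

*Proof. Step 1: finitely many improving directions.* By Lemma 2.3(iii), there are finitely many unit vectors of $D$ whose convex hull contains a point of norm smaller than $k$. Write the point of least norm in this hull as $\alpha u$, with $\alpha\ge0$ and $\|u\|=1$. Since $D$ is convex and $0\notin D$, we have $0<\alpha<k$ and $u\in D$.

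Write $\alpha u=\sum_{i=1}^n\mu_ic_i$ as a convex combination of some of these unit vectors, with all $\mu_i>0$. Minimality gives $\langle c_i,u\rangle\ge\alpha$, so equality holds for every $i$. With $\alpha'=\sqrt{1-\alpha^2}$, we obtain
$$c_i=\alpha u+\alpha'w_i,\qquad w_i\perp u,\qquad\|w_i\|=1,\qquad\sum_i\mu_iw_i=0.$$

Let $U$ be the closed unit ball of $E=\operatorname{span}\{w_1,\dots,w_n\}$. Every nonzero $z_0\in E$ has $\langle z_0,w_i\rangle>0$ for some $i$. So each $z_0\in U$ belongs, for some $i$ and all small $s>0$, to
$$U_i(s)=\{z_0\in U:\|z_0-sw_i\|<1\}.$$
These sets are open in $U$ and increase as $s\downarrow0$. By compactness, the sets $U_i(s_0)$ cover $U$ for some $s_0>0$. Choose Lipschitz functions $\beta_i:U\to[0,1]$ that vanish outside $U_i(s_0)$ and satisfy $\max_i\beta_i\equiv1$. Let $L$ be a common Lipschitz constant.

Choose $\eta>0$ with $\alpha+n\eta(L+1)<k$. Choose $M$ so large that $D$ contains the closed ball with center $u$ and radius $2/M$. Let $W,\sigma,h,\rho$ be given by Lemma 4.3.

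*Step 2: the map $S$.* Place $n$ copies of $W$ in mutually orthogonal closed subspaces of $X$, all orthogonal to $u$ and $E$. This identifies $V=U\times W^n$ with a closed bounded convex subset of $u^\perp$. For $x\in X$, let $z=(z_0,z_1,\dots,z_n)$ be its metric projection onto $V$, and put
$$\sigma_i(x)=\sigma(\beta_i(z_0),z_i),\qquad\phi_i(x)=\sigma_i(x)\prod_{j<i}(1-\sigma_j(x)),\qquad w(x)=\sum_{i=1}^n\phi_i(x)w_i.$$
Some $\sigma_i(x)$ equals $1$, so $\sum\phi_i(x)=1$. If $\phi_i(x)>0$, then $z_0\in U_i(s_0)$. The map $w$ is Lipschitz. Fix $s\in(0,s_0]$ so small that
$$l:=\alpha(1+s\operatorname{Lip}w)+n\eta(L+1)<k.$$
By convexity, $R(x):=z_0-sw(x)$ belongs to $U$. For $\zeta=(\zeta_0,\dots,\zeta_n)\in V$, put
$$b(x,\zeta)=\frac\alpha{\alpha'}\|\zeta_0-R(x)\|+\sum_{i=1}^nh(\beta_i(z_0),z_i,\zeta_i).$$
Let $b^*$ be the supremum of this bounded function, and define
$$S(x)=\{\tau u+\zeta:\zeta\in V,\ b(x,\zeta)\le\tau\le b^*\}.$$
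These sets are nonempty, closed, bounded, and convex.

*Step 3: $S$ is an $l$-contraction.* Let $\tau u+\zeta\in S(x)$ and $x'\in X$. Put
$$d=\|R(x)-R(x')\|,\qquad d'=n\eta(L+1)\|x-x'\|.$$
Move $\zeta_0$ toward $R(x')$ by the distance $\min\{\alpha^2d,\|\zeta_0-R(x')\|\}$, keeping the other components fixed. The resulting point $\zeta'\in V$ satisfies
$$\|\zeta_0'-R(x')\|\le\|\zeta_0-R(x)\|+\alpha'^2d.$$
Hence $b(x',\zeta')\le\tau+\alpha\alpha'd+d'$. Put $\tau'=\max\{\tau,b(x',\zeta')\}$. Then $\tau'u+\zeta'\in S(x')$, and its distance from $\tau u+\zeta$ is at most
$$d\sqrt{\alpha^4+\alpha^2\alpha'^2}+d'=\alpha d+d'\le l\|x-x'\|.$$

*Step 4: every fixed point can be improved by a fixed amount.* Let $x=\tau u+z\in S(x)$, with $z\in V$. Then $z$ is the projection of $x$ onto $V$.

Suppose that all $\sigma_i(x)$ belong to $\{0,1\}$. Then $w(x)=w_i$ for some $i$. Replacing $z_0$ by $R(x)=z_0-sw_i$ lowers $b(x,\cdot)$ by $s\alpha/\alpha'$. Therefore
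$$y=x-\frac s{\alpha'}c_i\in S(x).$$

Suppose instead that $0<\sigma_i(x)<1$ for some $i$. By Lemma 4.3(iii), a change $v$ of the component $z_i$, with $\|v\|\le\rho$, lowers $b(x,\cdot)$ by at least $M\rho$. Therefore
$$y=x-M\rho u+v\in S(x).$$
In this case $x-y-\rho u\in D$, by the choice of $M$.

Since $D$ is an open convex cone containing $u,c_1,\dots,c_n$, there is $\delta\in(0,\rho]$, independent of $x$, such that $x-y-\delta u\in D$ in both cases. Choose $\epsilon_0>0$ with $\delta Tu-\epsilon_0e\in C$. Then $T(y-x)+\epsilon_0e\in-\operatorname{int}C$. Thus $f>\epsilon_0$ on $X_2$.

It remains to prove the last assertion. If $(A_k)$ fails, the convex-valued map (3.3) gives a feasible problem with no solution. By Lemma 2.4, it has no approximating solution sequence either. If $(A_k)$ holds and $(B_k)$ fails, then $X_0=X$ by Lemma 2.3(ii). The problem just constructed is then feasible by Nadler's theorem, and it has neither a solution nor an approximating solution sequence. □

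*Remark 4.5.* Let $X$ be a Hilbert space, $F$ constant, and $X_0=X$. For general closed bounded values, the threshold is the distance in (2.3). For convex values, it is $1$ if $\dim X<\infty$, and it is the same distance if $\dim X=\infty$.

Two points are not settled here. For noncompact values and a contraction constant equal to a threshold in $(0,1)$, we obtain approximating solution sequences but do not assert exact solvability. We also do not determine the threshold for noncompact convex values in general Banach spaces when $X_0=X$.
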